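# Sharp Average-Case Smoothness of Penalty-Based Methods for Bilevel Optimization with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—The step size of a penalty method for bilevel optimization is set by the smoothness of the penalty function $F_\gamma$. Jiang, Xiao and Chen stated that this smoothness is independent of the penalty parameter $\gamma$ even under lower-level constraints. An example with one constraint refutes the statement. We prove that it nevertheless holds for typical high-dimensional problems, up to an additive error whose exact order we determine. For arbitrary smooth objectives with a strongly convex lower level, and independent, well-conditioned, nonlinear coupled constraints of effective dimension $N$, the gradient $\nabla F_\gamma$ is $\mathcal O(1)$-Lipschitz up to an error $\mathcal O(\delta_*)$, where $\delta_*=(d_x/N)\log(eN/d_x)$. With high probability this holds at all points and for all large $\gamma$ simultaneously. Gaussian constraints give a matching lower bound. Penalty-based gradient descent with a constant step therefore needs $\mathcal O(\epsilon^{-1})$ iterations, instead of $\mathcal O(\epsilon^{-1.5})$, for every $\epsilon\gtrsim\delta_*^2$. Its output is approximately stationary in every feasible direction for the original nonsmooth problem.**

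***Index Terms*—bilevel optimization, penalty, coupled constraints, average-case analysis, active sets**

## I. Introduction

In hyperparameter tuning, pricing and network design, one decision is evaluated through the solution of a second, constrained problem. This gives the bilevel optimization (BLO) problem

$$\min_{x\in\mathcal X}\ \phi(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_{y\in\mathcal Y(x)}g(x,y),\tag{1}$$

where $\mathcal X\subseteq\mathbb R^{d_x}$ and $\mathcal Y(x)=\{y\in\mathbb R^{d_y}:c(x,y)\le0\}$ is described by $d_c$ coupled constraints. Penalty methods avoid Hessians by minimizing

$$F_\gamma(x):=\gamma\min_{y\in\mathcal Y(x)}\big(g+\gamma^{-1}f\big)(x,y)-\gamma\min_{y\in\mathcal Y(x)}g(x,y).\tag{2}$$

The direct estimate of the smoothness of $F_\gamma$ is $\mathcal O(\gamma)$. With the usual choice $\gamma=\epsilon^{-1/2}$, it gives $\mathcal O(\epsilon^{-1.5})$ iterations to reach a squared gradient norm of $\epsilon$ [3]–[5].

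Jiang, Xiao and Chen [1], and later [2], observed that in experiments the step size need not shrink as $\gamma$ grows. They stated that $F_\gamma$ is $\mathcal O(1)$-smooth. This cannot hold for every instance: $F_\gamma$ converges to $\phi$, and $\phi$ can have a kink wherever the active set changes (Example 3). Their observation still calls for an explanation.

**(Q):** *When many constraints keep entering and leaving the active set, can $F_\gamma$ still behave like an $\mathcal O(1)$-smooth function, and to what accuracy?*

We answer this for independently drawn constraints. For Gaussian constraints, for example, we prove that with high probability

$$\|\nabla F_\gamma(x)-\nabla F_\gamma(x')\|\le L\Big(\|x-x'\|+\frac{d_x}{d_y}\log\frac{e\,d_y}{d_x}\Big)\tag{3}$$

for all $x,x'\in\mathcal X$ and all $\gamma\ge\gamma_0$. The constants $L$ and $\gamma_0$ do not depend on any dimension, and the last term cannot be improved.

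### A. Contributions

**C1)** We give a counterexample to the worst-case smoothness statements of [1] (Section III-A).

**C2)** We prove their average-case counterpart for nonlinear coupled constraints (Theorem 1). In expectation and along fixed directions, it holds with no additive error. Uniformly in $x$ and $\gamma$, it holds with error $\mathcal O(\delta_*)$. We do not assume strict complementarity or Gaussian data.

**C3)** We deduce that the penalty method BLOCC [5], run with a constant step, has the iteration complexity of gradient descent down to this error. It also certifies approximate stationarity of $\phi$ itself (Proposition 2).

**C4)** We show that the error is optimal, including its logarithm (Theorem 3). For Gaussian constraints, it vanishes uniformly over the class exactly when $d_x=o(d_y)$.

### B. Prior art

*Penalty methods.* The $\mathcal O(\gamma)$ estimate underlies [3]–[5]. Without constraints, $F_\gamma$ is $\mathcal O(1)$-smooth [6]. With linear inequalities, [7] finds Goldstein stationary points of $\phi$, where some average of nearby gradients is small. In the worst case, limits of penalty gradients need not be subgradients of $\phi$ [8]. Random perturbations give differentiability almost everywhere [9], [10], but this does not bound the jumps of the gradient.

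*Random instances.* Smoothed analysis bounds the number of pieces of a solution path [11], [12]. Active-set changes of the Lasso under deletion of one observation are bounded in [13]. The idea that many small kinks produce approximate smoothness appears for wide ReLU networks in [14]. There the activations are explicit, whereas our active set is determined implicitly by all the data.

*Tools.* We take from [1] the plan of studying second derivatives of value functions through active sets. We also use Robinson's sensitivity theorem and normal-map coordinates [15], [16], and a change of variables akin to estimator augmentation [17]. The new steps are a self-bounding inequality for the switching constraints (Lemma 3) and a reflection argument that decouples them from the solution (Lemma 4).

**TABLE I: Comparison of guarantees** (squared gradient mapping at most $\epsilon$)

| Analysis | Lower-level constraints | Smoothness | Outer iterations |
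|---|---|---|---|
| [3], [4] | uncoupled | $\mathcal O(\gamma)$ | $\mathcal O(\epsilon^{-1.5})$ |
| [5] | coupled | $\mathcal O(\gamma)$ | $\mathcal O(\epsilon^{-1.5})$ |
| [6] | none | $\mathcal O(1)$ | $\mathcal O(\epsilon^{-1})$ |
| This paper | coupled, nonlinear, random | $\mathcal O(1)$ up to $\Theta(\delta_*)$ | $\mathcal O(\epsilon^{-1})$ for $\epsilon\gtrsim\delta_*^2$ |

## II. Preliminaries on the Penalty Reformulation

Fix $K\ge1$ and $R>0$. The letter $C$ denotes constants that depend only on $K$ and may change from line to line. Norms are Euclidean or operator norms. An index set used as a subscript selects rows.

**Assumption 1** (Objectives)**.** *The deterministic functions $f,g$ have $K$-Lipschitz Hessians of norm at most $K$, and $\nabla_{yy}g\succeq K^{-1}\mathrm{Id}$. The set $\mathcal X$ is closed, convex and contained in the ball of radius $K$.*

**Assumption 2** (Constraints)**.** *For some $N\ge d_c$,*
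$$c_i(x,y)=N^{-1/2}\big(\psi_i(x,y)-b_i\big),$$
*where $\psi_i$ is convex in $y$. For every unit vector $\nu$, the function $\nu^\top c$ has a $K$-Lipschitz Hessian of norm at most $K$.*

**Assumption 3** (Randomness)**.** *The functions $\psi_i$ and the numbers $b_i$ are mutually independent. For all $i$, all $x\in\mathcal X$ and all $\|y\|\le R+1$:*

1. *$b_i$ has a positive density $p_i$ with $|(\log p_i)''|\le K$;*
2. *$\mathbb E\exp\big(\langle\nabla\psi_i(x,y),v\rangle^2/K^2\big)\le2$ for every unit vector $v$;*
3. *$\mathbb P(c_i(x,y)<0)\ge1/K$.*

Part 2 says that the component of $\nabla c_i$ along any fixed direction is $\mathcal O(N^{-1/2})$. We therefore call $N$ the effective dimension.

We treat the inverse penalty as one more parameter. Let $\gamma_0=2K^2$ and $\mathcal W=\mathcal X\times[0,1/\gamma_0]$. For $w=(x,s)\in\mathcal W$ and $u=(w,y)$, put

$$V(w)=\min_{y\in\mathcal Y(x)}(g+sf)(x,y),\qquad\mathcal L(u,\lambda)=(g+sf+\lambda^\top c)(x,y).\tag{4}$$

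For $\lambda\ge0$, the Lagrangian $\mathcal L$ is $1/(2K)$-strongly convex in $y$. The next definition quantifies the linear independence constraint qualification (LICQ) assumed in [1], [5].

**Definition 1.** An instance is *regular* if, for every $w\in\mathcal W$, problem (4) is feasible, and its solution $y$, multiplier $\lambda$ and active set $I$ satisfy $\|y\|\le R$ and

$$\|\lambda\|,\ \|\nabla f\|,\ \|\nabla c\|\le K,\qquad\|\nabla_yc_I^\top\nu\|\ge\|\nu\|/K\quad\text{for all }\nu.\tag{5}$$

We write $\mathcal R$ for this event.

In the next two examples, $f,g$ satisfy Assumption 1 and have bounded gradients at the origin. For suitable constants $K$ and $R$, all assumptions hold and $\mathbb P(\mathcal R)\ge1-e^{-\Omega(N)}$. The random matrix bounds we use are in [18].

**Example 1** (Gaussian constraints)**.** Let $N=d_y\ge\max(d_x,4d_c)$ and
$$\psi_i=\langle a_i,y\rangle+\beta\langle a_i',x\rangle+\chi_i(x,y),\qquad\beta\in[0,1],$$
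with $a_i,a_i',b_i$ standard Gaussian. The deterministic $\chi_i$ are convex in $y$ and $\frac14$-Lipschitz, with bounded values at the origin and bounded Lipschitz Hessians.

With the stated probability, $\|\nabla c\|$ and $\|b\|/\sqrt N$ are bounded, and the matrix with rows $a_i$ has least singular value at least $\frac38\sqrt N$. The Jacobian of $\chi$ has norm at most $\frac18\sqrt N$. This gives LICQ everywhere and, by the contraction principle, a bounded solution of $c(x,\cdot)=0$. Strong convexity then bounds $y$, and LICQ bounds $\lambda$.

**Example 2** (Squared hinge loss)**.** Let the lower level minimize $g+\frac1{2N}\sum_{i\le N}(\langle z_i,(x,y)\rangle-b_i)_+^2$, with independent sub-Gaussian $z_i$, standard Gaussian $b_i$, and $N\ge d_x+d_y$. Write it with constraints $N^{-1/2}(\langle z_i,(x,y)\rangle-b_i)\le\langle\omega_i,\zeta_i\rangle$. Here $\zeta_i\in\mathbb R^N$ is a slack variable with cost $\frac12\|\zeta_i\|^2$, and $\omega_i$ is a uniformly random unit vector. This leaves $F_\gamma$ unchanged and gives LICQ with constant one.

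We next describe how solutions move. A *state* is a triple $(u,\lambda,I)$ with $w\in\mathcal W$, $\lambda\ge0$ and $I\subseteq[d_c]$. It is *admissible* if (5) holds with $2K$ in place of $K$. At a state, let $M=\nabla_{uu}\mathcal L$ and $Z=\nabla_uc$, and let $\Pi$ be the coordinate projection onto $I$. For a direction $e\in\mathbb R^{d_x+1}$, define the *velocities* $\dot u=(e,\dot y)$ and $\dot\tau\in\mathbb R^{d_c}$, and the matrix $\Sigma$, by

$$M\dot u+Z^\top\Pi\dot\tau=(\Sigma e,\,0),\qquad Z\dot u=(\mathrm{Id}-\Pi)\dot\tau.\tag{6}$$

These are the linearized KKT conditions. For $i\in I$, $\dot\tau_i$ is the velocity of $\lambda_i$; otherwise it is the velocity of $c_i$. The system does not involve $b$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold and $\|e\|=1$. At an admissible state, (6) has a unique solution, its norm is at most $C$, and $\Sigma$ is symmetric. Let $(u',\lambda',I')$ be another admissible state with $\|(u,\lambda)-(u',\lambda')\|\le r$, and let $J\supseteq I\triangle I'$. Then*

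$$\|\dot\tau'-\dot\tau\|\le C(r+\|\dot\tau_J\|),\qquad|e^\top(\Sigma'-\Sigma)e|\le C(r+\|\dot\tau_J\|^2).\tag{7}$$

On a regular instance, set $\tau(w)=\lambda(w)+c(x,y(w))$. Then $\lambda=\tau_+:=\max(\tau,0)$ and $c=\tau_-:=\min(\tau,0)$. The *state at $w$* consists of the solution, its multiplier, and $I=\{i:\tau_i>0\}$. Let $\Sigma(w)$ be its matrix, and let $\Gamma(w)\in\mathbb R^{d_x}$ be the $(x,s)$ block of $\Sigma(w)$.

**Lemma 2.** *Under Assumptions 1 and 2, on a regular instance, $y(w)$ and $\tau(w)$ are $C$-Lipschitz. Along any segment in $\mathcal W$, their derivatives equal the velocities (6) almost everywhere. Moreover, for $\gamma\ge\gamma_0$,*

$$\nabla F_\gamma(x)=\gamma\int_0^{1/\gamma}\Gamma(x,s)\,ds,\qquad\phi(x')-\phi(x)=\int_0^1\big\langle\Gamma(x+t(x'-x),0),\,x'-x\big\rangle\,dt.\tag{8}$$

Both lemmas are proved in Appendix A.

## III. Improved Convergence Rate under Random Coupled Constraints

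### A. The worst-case obstruction

**Example 3.** Let $\mathcal X=[-1,1]$, $f=2y-x$, $g=\frac12(y-x)^2$ and $c=-y$. Assumptions 1–5 of [1] hold. The two minimizers in (2) are $(x-2/\gamma)_+$ and $x_+$, so
$$F_\gamma'(x)=\min\{1,\max\{-1,\gamma x-1\}\}.$$
Thus $F_\gamma''=\gamma$ on $(0,2/\gamma)$, which contradicts [1, Theorems 1 and 3]. For any step $\eta\le1$ and any $\gamma\ge4/\eta$, gradient descent started at $\eta/2$ alternates between $\pm\eta/2$, with $|F_\gamma'|=1$ throughout.

The argument of [1] uses one index set for both minimizations in (2) once $\gamma$ is large. In this example, no single threshold on $\gamma$ justifies that for all $x$.

### B. Tight smoothness estimate of $F_\gamma$

By (7), the constraints that switch affect $\Sigma$ through their squared velocities. A constraint can switch soon only if $|\tau_i|$ is small relative to its velocity. This suggests the quantity

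$$S_h(w,e):=\sum_{i}\Big(\dot\tau_i^2-\frac{\tau_i^2}{h^2}\Big)_+=\max_{J\subseteq[d_c]}\Big(\|\dot\tau_J\|^2-\frac{\|\tau_J\|^2}{h^2}\Big),\tag{9}$$

evaluated at the state at $w$, in the direction $e$. Each switch changes all the velocities and may trigger further switches. The next lemma shows that (9), computed at the starting point alone, controls the whole cascade.

**Lemma 3.** *Under Assumptions 1 and 2 there is $\kappa>0$, depending only on $K$, with the following property on regular instances. Let $e,e'$ be unit vectors, $0<h\le1$, $0\le\varrho\le\kappa h$, and $w,w+\varrho e'\in\mathcal W$. Then*
$$\big|e^\top\big(\Sigma(w+\varrho e')-\Sigma(w)\big)e\big|\le C\big(h+S_h(w,e)+S_h(w,e')\big).$$

It remains to show that $S_h=\mathcal O(h)$ with exponential tails. The difficulty is that the active constraints are not independent of the solution. We reflect their small multipliers into small slacks. This makes them inactive, and hence conditionally independent, at a controlled cost in probability. Define
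$$\mathcal E=\Big\{\sum_i\big((\log p_i)'(b_i)\big)^2\le8KN\Big\}.$$

**Lemma 4.** *Under Assumptions 1–3, $\mathbb P(\mathcal E)\ge1-e^{-N}$. There are $\theta,h_0\in(0,1]$, depending only on $K$, such that for every $w\in\mathcal W$, unit vector $e$ and $0<h\le h_0$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal R\cap\mathcal E}\big(\exp(\theta NS_h(w,e))-1\big)\Big]\le\exp(CNh)-1.$$

Lemmas 3 and 4 are proved in Appendix B. They yield our main result.

**Theorem 1.** *Under Assumptions 1–3, there is a constant $L$, depending only on $K$, for which the following hold.*

*(a) For all $\gamma\ge\gamma_0$, all $x,x'\in\mathcal X$ and every unit vector $v$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal R\cap\mathcal E}\,\big|\langle\nabla F_\gamma(x)-\nabla F_\gamma(x'),v\rangle\big|\Big]\le L\|x-x'\|.$$

*(b) Let $d_x\le N$, $\delta_*=\frac{d_x}{N}\log\frac{eN}{d_x}$ and $\delta\in[\delta_*,1]$. Outside an event of probability at most $2e^{-N\delta}$, a regular instance satisfies, simultaneously for all $\gamma\ge\gamma_0$ and all $x,x'\in\mathcal X$,*

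$$\|\nabla F_\gamma(x)-\nabla F_\gamma(x')\|\le L\big(\|x-x'\|+\delta\big),\tag{10}$$

$$\big|\phi(x')-\phi(x)-\langle\nabla F_\gamma(x),x'-x\rangle\big|\le L\big(\|x'-x\|+\delta+\gamma^{-1}\big)\|x'-x\|.\tag{11}$$

The proof is in Appendix C. Part (a) is the directional bound sought in [1], in expectation. Part (b) is uniform, so it applies to iterates that depend on the data.

**Remark 1** (Deterministic normals)**.** Parts 2 and 3 of Assumption 3 are used only for inequality (16) below. If $|(\log p_i)'|\le K$, the density of $b_i$ conditioned on $b_i>t$ is at most $K$ for every $t$. Then (16), and so Theorem 1, holds whenever the inactive velocities satisfy $|\dot\tau_i|\le C/\sqrt N$ at every state.

For example, take bounds $y_i\le b_i/\sqrt N$ with logistic $b_i$ and $N=d_y$. Let $g=\frac12y^\top Qy-y^\top Bx$ and $f=f_0(x)+a^\top y$ satisfy Assumption 1. Suppose $Q$ is diagonally dominant with margin $1/K$ and the rows of $(B,a)$ have norm at most $K/\sqrt N$. Every principal submatrix of $Q$ has an inverse of $\ell_\infty$ operator norm at most $K$, which gives the velocity bound.

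### C. BLOCC with a constant step size

**Algorithm 1** BLOCC [5], with a stopping test

1. **Input:** $x_0\in\mathcal X$, penalty $\gamma$, step $\eta$, tolerance $\epsilon$.
2. For $t=0,1,\dots$, approximately solve (4) at $(x_t,0)$ and $(x_t,1/\gamma)$.
3. From the two primal-dual pairs, form $g_t=\gamma\big(\nabla_x\mathcal L|_{s=1/\gamma}-\nabla_x\mathcal L|_{s=0}\big)$.
4. Set $x_{t+1}=\mathrm{Proj}_{\mathcal X}(x_t-\eta g_t)$. Stop if $\|x_{t+1}-x_t\|\le\eta\sqrt\epsilon/2$.

As in [1], let $G_\eta(x)=\eta^{-1}\big(x-\mathrm{Proj}_{\mathcal X}(x-\eta\nabla F_\gamma(x))\big)$.

**Proposition 2.** *Consider a regular instance satisfying (10) and (11). Let $\eta=1/L$, $\gamma\ge\gamma_0$ and $\epsilon\ge(16L\delta)^2$, and suppose $\|g_t-\nabla F_\gamma(x_t)\|\le\sqrt\epsilon/16$. Then Algorithm 1 stops at some $t\le C/\epsilon$, and $\|G_\eta(x_t)\|^2\le\epsilon$. If also $\gamma\ge\epsilon^{-1/2}$, then $\hat x=x_{t+1}$ satisfies*

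$$\phi(x)\ge\phi(\hat x)-C\sqrt\epsilon\,\|x-\hat x\|-C\|x-\hat x\|^2\qquad\text{for all }x\in\mathcal X.\tag{12}$$

The proof is in Appendix C. Inequality (12) rules out every feasible descent direction steeper than $C\sqrt\epsilon$ at the output itself, which Goldstein stationarity does not do.

For affine constraints as in Example 1, the dual of (4) is smooth and strongly concave. Each $g_t$ then costs $\mathrm{polylog}(\gamma/\epsilon)$ gradient evaluations, for a total of $\tilde{\mathcal O}(\epsilon^{-1})$.

## IV. Optimality of the Additive Error

The term $\delta_*$ is needed even when the lower level is a projection onto a Gaussian polyhedron. Let $E:\mathbb R^{d_x}\to\mathbb R^{d_y}$ be the embedding into the first $d_x$ coordinates.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $2\le d_x\le d_y/C_0$ and $d_c=\lceil d_x^{2/3}d_y^{1/3}\rceil$. Take*
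$$f=y_1,\qquad g=\tfrac12\|y-Ex\|^2,\qquad\mathcal Y(x)=\{y:Ay\le b\},$$
*where $A$ and $b$ have independent standard Gaussian entries, and let $\mathcal X$ be the ball of radius $C_0$. With probability at least $0.9$, for every $r>0$ there are $x,x'\in\mathcal X$ with $\|x-x'\|\le r$ such that, for all sufficiently large $\gamma$,*
$$\|\nabla F_\gamma(x)-\nabla F_\gamma(x')\|\ge\frac1{200}\,\frac{d_x}{d_y}\log\frac{d_y}{d_x}.$$

The proof is in Appendix D. The instance belongs to Example 1. Since $r$ is arbitrary, enlarging the coefficient of $\|x-x'\|$ in (3) cannot reduce the additive term.

If $d_x>d_y/C_0$ and $d_y$ is large, the same construction on $\lfloor d_y/C_0\rfloor$ coordinates of $x$ gives a jump of constant size. Over the Gaussian class, the error therefore tends to zero if and only if $d_x/d_y\to0$.

## V. Conclusion

Smoothness of $F_\gamma$ independent of $\gamma$ fails in the worst case. For independent, delocalized constraints it holds up to an error of exact order $(d_x/N)\log(eN/d_x)$. Above that error, the existing penalty method converges like gradient descent and certifies approximate stationarity of the original problem.

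The result assumes quantitative LICQ and does not cover an arbitrary deterministic domain constraint, which can reproduce Example 3. It leaves open the average-case complexity below the error level, including the regime $d_x\asymp N$.

## Appendix

Throughout, $Q=\nabla_{yy}\mathcal L$. In Appendices A–C, $A=\nabla_yc$.

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Take the $y$-block of the first equation in (6) and the rows $I$ of the second. They form a system for $(\dot y,\dot\tau_I)$ with matrix
$$\begin{pmatrix}Q&A_I^\top\\A_I&0\end{pmatrix}.$$
Both $Q$ and $A_IQ^{-1}A_I^\top$ have spectrum in $[1/C,C]$, so this matrix has an inverse of norm at most $C$. The remaining rows give $\dot\tau_{I^c}$ and $\Sigma e$. Hence the full system for $(\dot y,\dot\tau)$ also has an inverse of norm at most $C$.

For two directions $e,\tilde e$, (6) gives $\tilde e^\top\Sigma e=\dot u(\tilde e)^\top M\dot u(e)$, because $\Pi(\mathrm{Id}-\Pi)=0$. So $\Sigma$ is symmetric.

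Assumptions 1 and 2 give $\|M-M'\|+\|Z-Z'\|\le Cr$. Substituting $(\dot y,\dot\tau)$ into the system of the second state therefore leaves a residual of norm at most $C(r+\|\dot\tau_J\|)$. This proves the first bound in (7).

For the second, multiply the first equation of (6) by $\dot u'$ and its primed version by $\dot u$:
$$e^\top\Sigma e=\dot u'^\top M\dot u+\langle Z\dot u',\Pi\dot\tau\rangle,\qquad e^\top\Sigma'e=\dot u^\top M'\dot u'+\langle Z'\dot u,\Pi'\dot\tau'\rangle.$$
Subtracting and using the second equation of (6) gives
$$e^\top(\Sigma-\Sigma')e=\sum_{i\in I\setminus I'}\dot\tau_i\dot\tau_i'-\sum_{i\in I'\setminus I}\dot\tau_i\dot\tau_i'+\mathcal O(r).$$
The two sums together are at most $\|\dot\tau_J\|\|\dot\tau'_J\|\le C(\|\dot\tau_J\|^2+r)$ in absolute value. ∎

*Proof of Lemma 2.* We use the following case of [15, Theorems 2.1 and 4.1]. Consider a nonlinear program whose data are $C^2$ in the variable and the parameter. If LICQ holds at a KKT pair and the Hessian of the Lagrangian in the variable is positive definite, then the pair extends to a locally unique, locally Lipschitz function of the parameter. By convexity, these KKT pairs solve (4).

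At almost every point of a segment, $y$, $\tau$ and $\tau_+$ are differentiable, and $\tau_i$ has derivative zero whenever $\tau_i=0$. Differentiating $\nabla_y\mathcal L(u,\tau_+)=0$ and $c=\tau_-$ at such a point gives the equations (6) for $(\dot y,\dot\tau)$. Lemma 1 then gives the Lipschitz constant $C$.

Next, $V(w)=\mathcal L(u(w),\lambda(w))$. We have $\nabla_y\mathcal L=0$, and $\lambda_i$ vanishes locally wherever $c_i\ne0$. So the locally Lipschitz function $V$ has gradient $\nabla_w\mathcal L$ almost everywhere near $\mathcal W$. This expression is continuous, so $V$ is $C^1$.

By (6), the derivative of $\nabla V$ along a segment with direction $e$ equals $\Sigma e$ almost everywhere. Now (8) follows from $F_\gamma(x)=\gamma(V(x,1/\gamma)-V(x,0))$, from $\phi(x)=\partial_sV(x,0)$, and from the symmetry of $\Sigma$. ∎

### B. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $J$ be the set of indices $i$ for which $\tau_i$ vanishes somewhere on the segment from $w$ to $w+\varrho e'$. Every index set along the segment agrees with the initial one outside $J$. Write $\tau$, $\dot\tau(e)$ and $\dot\tau(e')$ for the values at $w$.

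For $i\in J$, $|\tau_i|$ is at most the total variation of $\tau_i$ along the segment. Minkowski's inequality, Lemma 2 and (7) give, for some constant $C_1\ge1$,
$$\|\tau_J\|\le\int_0^\varrho\Big\|\frac{d}{dt}\tau_J(w+te')\Big\|\,dt\le C_1\varrho\big(\|\dot\tau_J(e')\|+\varrho\big).$$
Take $\kappa=1/(2C_1)$. Then, by (9),
$$\frac{\|\tau_J\|^2}{h^2}\le\frac12\|\dot\tau_J(e')\|^2+\frac{h^2}2\le\frac12\Big(S_h(w,e')+\frac{\|\tau_J\|^2}{h^2}+h^2\Big).$$
Hence $\|\tau_J\|^2/h^2\le S_h(w,e')+h^2$. Using (9) again,
$$\|\dot\tau_J(e)\|^2\le S_h(w,e)+S_h(w,e')+h^2.$$
The second bound in (7) completes the proof. ∎

*Proof of Lemma 4.* Fix $w$ and $e$, and write $S=S_h(w,e)$.

**Step 1: the densities.** Let $\sigma_i=(\log p_i)'$. Part 1 of Assumption 3 gives

$$p_i(z+t)\ge p_i(z)\exp\big(t\sigma_i(z)-Kt^2/2\big).\tag{13}$$

Integrating over $t$ shows $p_i\le\sqrt K$. Integrating over $z$ shows $\mathbb E\exp(t\sigma_i(b_i))\le\exp(Kt^2/2)$. Averaging this over a centered Gaussian $t$ of variance $1/(2K)$ gives $\mathbb E\exp(\sigma_i(b_i)^2/4K)\le\sqrt2$. By Markov's inequality, $\mathbb P(\mathcal E^c)\le2^{N/2}e^{-2N}\le e^{-N}$.

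**Step 2: change of variables.** Fix $\psi=(\psi_i)_i$. For $\tau\in\mathbb R^{d_c}$, let $\lambda=\tau_+$ and $I=\{i:\tau_i>0\}$, and let $y$ minimize $\mathcal L(w,\cdot,\lambda)$. This defines a state without reference to $b$. The pair $(y,\lambda)$ satisfies the KKT conditions with $c=\tau_-$ exactly when
$$b=b(\tau):=\psi(x,y)-\sqrt N\,\tau_-.$$
The map $\tau\mapsto b(\tau)$ is locally Lipschitz. On each open orthant its Jacobian is $-\sqrt N(AQ^{-1}A^\top\Pi+\mathrm{Id}-\Pi)$. Define

$$q(\psi,\tau)=N^{d_c/2}\det\big(A_IQ^{-1}A_I^\top\big)\prod_ip_i\big(b_i(\tau)\big).\tag{14}$$

If $\tau$ has no zero coordinate and $q>0$, then LICQ holds, so $\tau$ is the only preimage of $b(\tau)$. Every regular $b$ also has exactly one preimage. By the area formula, $\int q\,d\tau\le1$, and expectations restricted to $\mathcal R$ can be computed with the measure $\mathbb P(d\psi)\,q\,d\tau$.

Under this measure, $u$, $\dot u$ and the determinant in (14) depend only on $(I,\psi_I,\tau_I)$. The product form of (14) therefore has the following consequence. Given $(I,\psi_I,\tau_I)$, the pairs $(\psi_i,b_i)$ with $i\notin I$ are independent, and each has its original law conditioned on $c_i(x,y)<0$.

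**Step 3: reflection.** Suppose $\tau$ has no zero coordinate, $(\psi,b(\tau))\in\mathcal R\cap\mathcal E$, and $S>0$. Let $J=\{i:|\tau_i|<h|\dot\tau_i|\}$. Then $J\ne\emptyset$,
$$S=\|\dot\tau_J\|^2-\|\tau_J\|^2/h^2,\qquad\|\tau_J\|\le h\|\dot\tau\|\le Ch.$$
Obtain $\tau'$ by changing the signs of the coordinates in $J\cap I$. Its index set is $I'=I\setminus J$, and $\|\lambda'-\lambda\|\le Ch$.

The gradient of $\mathcal L(w,\cdot,\lambda')$ at $y$ is $A^\top(\lambda'-\lambda)$, so strong convexity gives $\|y'-y\|\le Ch$. If $h_0$ is small enough, the new state is admissible and belongs to
$$\mathcal G=\{\|y\|\le R+1,\ \|\dot u\|\le C_2\},$$
where $C_2$ is the bound from Lemma 1. Membership in $\mathcal G$ depends only on $(I,\psi_I,\tau_I)$.

We compare the two values of (14), one factor at a time.

- We have $\|b(\tau')-b(\tau)\|\le C\sqrt Nh$. By (13), the definition of $\mathcal E$ and Cauchy–Schwarz, the product of densities decreases by a factor of at most $\exp(CNh)$.
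- By Fischer's inequality, $\det(A_IQ^{-1}A_I^\top)\le C^{|J|}\det(A_{I'}Q^{-1}A_{I'}^\top)$.
- The last matrix has spectrum in $[1/C,C]$ and changes by $\mathcal O(h)$ when evaluated at the new state. Its determinant changes by a factor of at most $(1+Ch)^{d_c}$.

Together these give

$$q(\psi,\tau)\le\exp(CNh)\,C^{|J|}\,q(\psi,\tau').\tag{15}$$

Applying (7) with the two states exchanged gives $\|\dot\tau_J\|^2\le C_3(\|\dot\tau_J'\|^2+h^2)$. Also $\|\tau'_J\|=\|\tau_J\|$. Hence, for $\theta\le1$,
$$\exp(\theta NS)\le\exp(CNh)\prod_{i\in J}W_i(\psi,\tau'),\qquad W_i:=\exp\Big(\theta N\Big(C_3\dot\tau_i^2-\frac{\tau_i^2}{h^2}\Big)\Big).$$

**Step 4: integration.** For fixed sets $J$ and $J\cap I$, the map $\tau\mapsto\tau'$ preserves Lebesgue measure. Given $J$, there are at most $2^{|J|}$ choices of $J\cap I$. Summing over these choices, using (15), and renaming $\tau'$ as $\tau$, we obtain
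$$\mathbb E\big[\mathbf 1_{\mathcal R\cap\mathcal E}(\exp(\theta NS)-1)\big]\le\exp(CNh)\ \mathbb E_\psi\!\int\mathbf 1_{\mathcal G}\sum_{\emptyset\ne J\subseteq I^c}\ \prod_{i\in J}(CW_i)\ q\,d\tau.$$

For $i\notin I$ we have $\sqrt N\dot\tau_i=\langle\nabla_u\psi_i,\dot u\rangle$ and $\sqrt N\tau_i=\psi_i-b_i$. Choose $\theta$ so that $\theta C_3C_2^2K^2\le1$. We use the conditional law from Step 2, drop its conditioning at the cost of a factor $K$, and integrate first over $b_i$. On $\mathcal G$, Assumption 3 gives

$$\mathbb E[W_i\mid I,\psi_I,\tau_I]\le K\cdot2\cdot\sup p_i\int_{\mathbb R}\exp(-\theta t^2/h^2)\,dt\le Ch.\tag{16}$$

By conditional independence, the sum over $J$ has conditional mean at most $(1+Ch)^{d_c}-1$ on $\mathcal G$. Since $\int q\,d\tau\le1$ and $d_c\le N$, the whole expression is at most $\exp(CNh)(\exp(CNh)-1)\le\exp(2CNh)-1$. ∎

### C. Proofs of Theorem 1 and Proposition 2

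*Proof of Theorem 1(a).* For $h\le\min(h_0,1/N)$, Lemma 4 implies $\mathbb E[\mathbf 1_{\mathcal R\cap\mathcal E}S_h]\le Ch$.

Fix $s$. Divide the segment from $(x,s)$ to $(x',s)$ into equal pieces of length $\kappa h$, with $h$ this small. Apply Lemma 3 on each piece with $e=(v,\pm1)/\sqrt2$. The difference of the two resulting quadratic forms is $2\langle\Gamma,v\rangle$, so summing over the pieces gives
$$\mathbb E\big[\mathbf 1_{\mathcal R\cap\mathcal E}|\langle\Gamma(x,s)-\Gamma(x',s),v\rangle|\big]\le C\|x-x'\|.$$
Average over $s$ and use (8). ∎

*Proof of Theorem 1(b).* Put $h=h_0\delta/2$. Choose a $(\kappa h/2)$-net of $\mathcal W$ and a $\frac12$-net $\mathcal N$ of the unit sphere in $\mathbb R^{d_x+1}$. They can be chosen so that the number of pairs of net points is at most $(C/\delta)^{d_x+1}$. This is at most $\exp(CN\delta)$, because $\delta\ge\delta_*\ge d_x/N$.

Lemma 4 and Markov's inequality give
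$$\mathbb P\big(\mathcal R\cap\mathcal E\cap\{S_{2h}(w,e)>t\}\big)\le\exp(CN\delta-\theta Nt).$$
Take $t=C_4\delta$ with $C_4$ large, apply a union bound, and add $\mathbb P(\mathcal E^c)$. Outside an event of probability $2e^{-N\delta}$, a regular instance has $S_{2h}\le C_4\delta$ at all net pairs.

For each $J$, the map $e\mapsto\dot\tau_J(e)$ is linear, so its norm is at most twice its maximum over $\mathcal N$. By (9), at every net point $w$,
$$\sup_{\|e\|=1}S_h(w,e)\le4\max_{e\in\mathcal N}S_{2h}(w,e)\le4C_4\delta.$$
Lemma 3 and the symmetry of $\Sigma$ now give $\|\Sigma(w')-\Sigma(w)\|\le C\delta$ whenever $w'\in\mathcal W$ is within $\kappa h$ of the net point $w$.

Any two points of $\mathcal W$ at distance at most $\kappa h/2$ lie within $\kappa h$ of a common net point. Splitting an arbitrary segment into pieces of at most that length yields
$$\|\Sigma(w)-\Sigma(w')\|\le C\big(\|w-w'\|+\delta\big)\qquad\text{for all }w,w'\in\mathcal W.$$
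Inserting this into (8) proves (10) and (11). ∎

*Proof of Proposition 2.* Let $\Delta_t=x_{t+1}-x_t$. The projection step gives $\langle g_t,\Delta_t\rangle\le-\|\Delta_t\|^2/\eta$. By (10), the accuracy of $g_t$, and $L\delta\le\sqrt\epsilon/16$,
$$F_\gamma(x_{t+1})\le F_\gamma(x_t)-\frac{\|\Delta_t\|^2}{2\eta}+\frac{\sqrt\epsilon}8\|\Delta_t\|.$$
Each iteration that does not stop therefore decreases $F_\gamma$ by at least $\eta\epsilon/16$. By (8), $\|\nabla F_\gamma\|\le C$ on the bounded set $\mathcal X$, so there are at most $C/\epsilon$ such iterations.

At the last iteration, nonexpansiveness of the projection gives $\|G_\eta(x_t)\|\le\sqrt\epsilon/2+\sqrt\epsilon/16$. Moreover, $\langle g_t+\Delta_t/\eta,x-\hat x\rangle\ge0$ for all $x\in\mathcal X$, while (10) gives $\|\nabla F_\gamma(\hat x)-g_t-\Delta_t/\eta\|\le2\sqrt\epsilon$. Combining these two facts with (11) at $\hat x$ proves (12). ∎

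### D. Proof of Theorem 3

Write $k=d_x$, $d=d_y$ and $n=d_c$. All constants here are absolute, and $d/k$ is sufficiently large. Then
$$n/k\ge(d/k)^{1/3},\qquad n/\sqrt d\le2\sqrt k\,(k/d)^{1/6}.$$
We select about $k/4$ constraints that are unusually well aligned with $\nabla f$, and find a point where they all switch together.

**Step 1: selection.** Let $\xi$ be the first column of $A$, and let $J$ index its $j=\lceil(k-1)/4\rceil\ge k/8$ largest entries in absolute value. Let $B$ consist of columns $2,\dots,k$ of $A_J$. Since $J$ depends only on $\xi$, both $B$ and $b_J$ are standard Gaussian. With probability at least $0.9$, for a constant $\alpha>0$,
$$\|AA^\top-d\,\mathrm{Id}\|\le C\sqrt{nd}\le d/2,\qquad\|AE\|+\|b\|\le C\sqrt n,$$
$$\sigma_{\min}(B)\ge\alpha\sqrt k,\qquad\|b_J\|\le C\sqrt k,\qquad\|\xi_J\|^2\ge j\log(n/k).$$
The first four bounds are standard [18]; for the finitely many small $k$, decrease $\alpha$. For the last, the number of $i$ with $\xi_i^2\ge\log(n/k)$ is binomial with mean at least $k(n/k)^{1/3}$, and Chebyshev's inequality applies.

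On this event, every $I$ disjoint from $J$ satisfies

$$\|A_JA_I^\top(A_IA_I^\top)^{-1}\|\le C\sqrt{n/d}.\tag{17}$$

**Step 2: a common switching point.** Let $y^\circ(x)$ be the projection of $Ex$ onto the polyhedron obtained by deleting the constraints $J$. It is continuous and piecewise affine. On a piece with active set $I$,
$$y^\circ(x)=Ex-A_I^\top(A_IA_I^\top)^{-1}(A_IEx-b_I).$$
Put $\Theta(x)=A_Jy^\circ(x)$. By (17), the map $\Theta-A_JE$ has Lipschitz constant, and norm at the origin, at most $Cn/\sqrt d\le\alpha\sqrt k/2$.

On the $j$-dimensional space $\mathcal V=\{(0,B^\top\nu):\nu\in\mathbb R^j\}$, the map $A_JE$ is a bijection onto $\mathbb R^j$ whose inverse has norm at most $1/(\alpha\sqrt k)$. By the contraction principle, $\Theta:\mathcal V\to\mathbb R^j$ is a bi-Lipschitz bijection. The point $\bar x=\Theta^{-1}(b_J)$ has norm at most $C$, so it lies in the interior of $\mathcal X$ when $C_0$ is large.

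For fixed $A$ and $x$, strict complementarity in the reduced problem fails only for $b_{J^c}$ in a finite union of hyperplanes. By Fubini's theorem, almost surely it holds at almost every $x\in\mathcal V$. Given $A$ and $b_{J^c}$, the point $\bar x$ has a density on $\mathcal V$. So strict complementarity almost surely holds at $\bar x$, and the reduced active set $I$ is constant near $\bar x$.

**Step 3: the jump.** Let $P_I$ be the orthogonal projection onto $\ker A_I$. For small $t>0$, define $x,x'\in\mathcal V$ by
$$\Theta(x)=b_J-t\mathbf 1,\qquad\Theta(x')=b_J+tA_JP_IA_J^\top\mathbf 1.$$
Both points tend to $\bar x$ as $t\to0$. At $x$, the constraints $J$ are strictly inactive. At $x'$, the point $y^\circ(x')-tP_IA_J^\top\mathbf 1$ satisfies the KKT conditions of the full problem with active set $I\cup J$. Its multipliers equal $t$ on $J$ and remain positive on $I$.

Thus $\phi$ is affine near each of the two points, with $\partial_1\phi(x)=\|P_Ie_1\|^2$ and $\partial_1\phi(x')=\|P_{I\cup J}e_1\|^2$. Let $z=A_JP_Ie_1$. By (17), $\|z-\xi_J\|\le Cn/\sqrt d\le\|\xi_J\|/2$. Therefore
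$$\partial_1\phi(x)-\partial_1\phi(x')=z^\top(A_JP_IA_J^\top)^{-1}z\ge\frac{\|\xi_J\|^2}{8d}\ge\frac{k}{192\,d}\log\frac dk.$$

Finally, in this instance $\partial_sV(x,s)=\phi(x-se_1)$, so $F_\gamma(x)=\gamma\int_0^{1/\gamma}\phi(x-se_1)\,ds$. Hence $\nabla F_\gamma=\nabla\phi$ at both $x$ and $x'$ for all sufficiently large $\gamma$. ∎
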